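# Optimal Approximation by Deep Min-Max-Plus Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Type II Min-Max-Plus network applies one linear layer and afterwards only takes minima, takes maxima and adds constants. Luo and Fan proved that these networks approximate Lipschitz functions of $d$ variables, using size $O(\varepsilon^{-d})$ for error $\varepsilon$. We determine the optimal size. Fix a linear layer whose slopes exceed those of the targets by an arbitrarily small fixed proportion, and multiply it by $K\ge1$. For targets of Hölder smoothness $s\geq 1$, the necessary and sufficient size is of order
$$\frac{\varepsilon^{-d/s}}{\log(K/\varepsilon)}+\log(K/\varepsilon),$$
uniformly in $K$. The best choice of $K$ gives size $\varepsilon^{-d/(2s)}$ with only $d$ multiplications, and additional linear layers cannot improve this order. With a fixed linear layer, analytic targets need only polylogarithmic size, whereas shallow networks need size $\Omega(\varepsilon^{-d})$ even for linear targets.

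## 1 Introduction

### 1.1 Motivation

Most of the multiplications in a neural network occur in its linear layers. Luo and Fan [1] introduced Min-Max-Plus Neural Networks (MMP-NNs) and showed that one small linear layer is enough for universal approximation. Their Theorem 4.2 approximates a Lipschitz function by a maximum of pyramids, one for each point of a grid. A network of size $W$ then has error $O(W^{-1/d})$.

This construction uses neither smoothness nor depth, and it is not clear that either can help. The tropical layers cannot add two computed values or amplify a signal. Moreover, every deep Type II network computes the same function as some shallow one [1, Theorem 4.1]. We show that deep Type II networks nevertheless reach the optimal rates of unrestricted ReLU networks.

### 1.2 Related work

#### 1.2.1 Investigations of approximation by tropical networks

Enaieh and Fercoq [2] give explicit parameters for the pyramid construction and study its training. Related minimax representations of nonexpansive maps are treated by Akian, Gaubert and Hochart [3]. Fotopoulos and Maragos [4] point out that tropical layers create no new gradients and that simple targets can require many pyramids. Their remedy is to insert linear operations between the layers. For Type II networks themselves, we know of no earlier rate better than that of [1].

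#### 1.2.2 Investigations of optimal rates for networks and circuits

For ReLU networks, Yarotsky obtained size $O(\varepsilon^{-1}/\log(1/\varepsilon))$ for univariate Lipschitz functions [5], and error $O(\omega_f(W^{-2/d}))$ for functions with modulus of continuity $\omega_f$ [6]. The optimal rate $W^{-2s/d}$ for smoothness $s$ was reached up to logarithms in [7] and exactly in [8]. Restrictions on parameter magnitudes are studied in [9, 10]. González-Sanz, Kunkel and Langer [11] obtain size $O(\varepsilon^{-d/s})$ for GroupSort networks with nonexpansive hidden layers.

Gashkov [12] studied such questions much earlier for circuits with continuous gates. Vegner and Gashkov [13] obtained size $O(\varepsilon^{-1/2})$ for univariate Lipschitz functions using subtraction, absolute values and truncated products. All of the upper bounds quoted in this subsection use arithmetic on intermediate values, which Type II networks do not have.

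We borrow three classical ideas: the synthesis of Boolean functions by shared subfunctions [14, 15], bit extraction [16, 6], and the coding of a smooth function by corrections to its Taylor coefficients [17]. Our counting arguments follow the entropy method of [17] and the VC-dimension method of [5]. The main new ingredient is the two-pass construction of Sections 3.2 and 3.3.

### 1.3 Our contributions

(i) We determine the optimal size of Type II networks on Hölder classes up to constant factors, for every scale $K$ of the linear layer (Theorem 4.1). With a fixed linear layer, which may contain no multiplication, the optimal error is of order $(W\log W)^{-s/d}$.

(ii) We show that $d$ multiplications suffice for error $O(W^{-2s/d})$, which is optimal among MMP-NNs of all types (Theorem 4.2). For Lipschitz targets, the size is of the order of the square root of the size in [1].

(iii) We characterize the targets that need only polylogarithmic size (Theorem 4.4). We also show that restricting to shallow networks can cost superpolynomially more (Proposition 4.5).

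### 1.4 Organization of the paper

Section 2 fixes the model and explains how it computes with bits. Section 3 constructs the networks. Section 4 proves the approximation theorems and their lower bounds.

## 2 Elements of Tropical Computation

Throughout, $X=[0,1]^d$, $\|\cdot\|$ is the maximum norm, and logarithms have base 2. Errors are measured uniformly on $X$. The least coordinate of a vector $v$ is written $\min v$.

### 2.1 Networks and circuits

A *min-plus layer* maps $u$ to $(\min_j(a_{ij}+u_j))_i$, where $a_{ij}\in\mathbb R\cup\{\infty\}$. A *max-plus layer* is defined in the same way with $\max$ and $-\infty$. Every row must have a finite entry.

**Definition 2.1.** An MMP-NN is a composition of linear, min-plus and max-plus layers. Its *size* is the number of nonzero entries of its linear layers plus the number of finite entries of its tropical layers. It is of *Type II* if it has the form
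$$\Phi=\beta_D\circ\alpha_D\circ\cdots\circ\beta_1\circ\alpha_1\circ\lambda,$$
with $\lambda$ linear, each $\alpha_i$ min-plus and each $\beta_i$ max-plus. If $D=1$, it is a *Linear-Min-Max (LMM) network*. We write $W_\lambda(f,\varepsilon)$ for the least size of a Type II network with linear layer $\lambda$ that approximates $f$ within $\varepsilon$.

There are no skip connections. Copying a value through a layer costs one entry.

A *block* is a composition $\beta_D\circ\alpha_D\circ\cdots\circ\beta_1\circ\alpha_1$. A *circuit* is a sequence of gates $\min(u+a,v+b)$ or $\max(u+a,v+b)$, where $a,b\in\mathbb R$ and $u,v$ are inputs or earlier gates. Inputs and gates are called *nodes*.

A block of size $W$ gives a circuit with at most $W$ gates. Conversely, a circuit with $S$ nodes gives a block of size $O(S^2)$: use two layers for each gate and copy all other values. Blocks and circuits have two evident properties.

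- **Nonexpansiveness.** Changing each input by at most $\delta$ changes each node by at most $\delta$.
- **Scaling.** Multiplying all inputs and constants by $t>0$ multiplies each node by $t$.

It is convenient to allow an additional input equal to $0$, which supplies all constants. We remove this input in Section 3.3.

### 2.2 Linear layers and admissible functions

Let $\lambda(y)=(\langle a_j,y\rangle)_{j=1}^n$, and let $P$ be the convex hull of the rows $a_j$. We always assume that the rows are nonzero and that $0$ is an interior point of $P$. The *pyramid* $p(y)=\min\lambda(y)$ satisfies $p(y+z)\ge p(y)+p(z)$. There is a constant $\mu\ge1$ such that
$$\|\lambda(y)\|\le\mu\|y\|,\qquad p(y)\le-\|y\|/\mu. \tag{1}$$

**Definition 2.2.** For $0<\theta\le1$, a function $f:X\to\mathbb R$ is *$\theta$-admissible* if
$$f(x)\ge f(y)+\theta\,p(x-y)\qquad(x,y\in X).$$

Such a function is $\mu$-Lipschitz. For $C^1$ functions, the condition says that $\nabla f\in\theta P$. The coordinates of $\lambda$ are $1$-admissible, and gates and uniform limits preserve this property. Hence only $1$-admissible functions can be approximated arbitrarily well with the linear layer $\lambda$.

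**Example 2.3.** For $\lambda_0(x)=(x_1,-x_1,\dots,x_d,-x_d)$ we have $p(y)=-\|y\|$, so $\theta$-admissible means $\theta$-Lipschitz. The construction in [1] uses the layers $K\lambda_0$. They require $d$ multiplications, and none if $K=1$. The smaller layer $(x_1,\dots,x_d,-x_1-\dots-x_d)$ also meets our assumptions.

For $s\ge1$, put $\nu=\lceil s\rceil-1$. Let $\|f\|_{C^s}$ be the maximum of the uniform norms of the derivatives of order at most $\nu$ and the $(s-\nu)$-Hölder constants of those of order $\nu$. Thus $s=1$ is the Lipschitz case.

From now on, fix $\lambda$, $s\ge1$, $0<\theta<1$ and $H>0$, and set
$$\mathcal F=\{f:\ f\text{ is }\theta\text{-admissible},\ \|f\|_{C^s}\le H\}.$$
Implicit constants may depend on $d,\lambda,s,\theta,H$, but never on $K$ or $\varepsilon$.

### 2.3 Boolean signals

**Definition 2.4.** A number $u$ *signals* a bit $b$ with *margin* $\tau>0$ if $(2b-1)u\ge\tau$. A bit is *available* with margin $\tau$ if designated nodes signal both $b$ and $1-b$ with this margin.

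Minimum and maximum act as AND and OR, and exchanging the two nodes acts as NOT. A Boolean circuit with fan-in two can therefore be simulated with two gates per Boolean gate and no loss of margin.

Signals can also select real values. Write $[A]$ for the truth value of a statement $A$. If each $u_i$ signals $[i=j]$ with margin $\tau$, then for arbitrary real numbers $y_i$,
$$\min(y_j,\tau)\ \le\ \max_i\min(y_i,u_i)\ \le\ \max(y_j,-\tau). \tag{2}$$
Indeed, the term $i=j$ lies between $\min(y_j,\tau)$ and $y_j$, and all other terms are at most $-\tau$. In particular, the middle expression equals $y_j$ when $|y_j|\le\tau$.

## 3 Architecture of the Approximating Networks

Fix $K\ge1$. Our networks have linear layer $K\lambda$. A first pass, from coarse grids to fine grids, finds the grid points near the input. Lookup tables provide information about the target at these points. A second pass, from fine grids to coarse grids, turns this information into a real value.

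### 3.1 Building blocks: lookup tables

Put
$$\chi(T)=\frac{T}{\log(2KT)}+\sqrt T.$$
This function is nondecreasing on $1,2,4,\dots$.

**Proposition 3.1.** *Let $g:\{0,1\}^t\to\{0,1\}$, $T=2^t$ and $\tau>0$. There is a block of size $O(\chi(T))$ which, given $0$ and an argument available with margin $K\tau$, makes the value of $g$ available with margin $\tau$.*

*Proof.* By scaling, take $\tau=1$. We may assume $t\ge2$. It suffices to signal $g$, since $1-g$ can be treated in parallel.

For a power of two $b\le\sqrt T$, split the argument as $(y,i)$, where $i\in\{0,\dots,b-1\}$ and $y$ has $T/b$ possible values. First produce signals for all indicators $[y=y_0]$ and $[i=i_0]$, by appending one literal at a time to all conjunctions formed so far. Stage $j$ of either computation has $2^j$ conjunctions and $O(t)$ copied inputs. Timing the two computations to finish together gives size $O(T/b+b+t^2)$. The indicators have margin $K$.

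*Case $K\le T$.* Let $b$ be the largest power of two not exceeding $t/2$. For every $I\subseteq\{0,\dots,b-1\}$, signal $[i\in I]$ by a maximum of indicators, or by $-1$ if $I$ is empty. Then compute
$$g(y,i)=\bigvee_{y_0}\big([y=y_0]\wedge[i\in I_{y_0}]\big),\qquad I_{y_0}=\{j:g(y_0,j)=1\}.$$
The total size is $O(T/b+b2^b+t^2)=O(T/t)$. This suffices because $\log(2KT)\le2t+1$.

*Case $K>T$.* Let $b$ be the largest power of two not exceeding $\min(\sqrt T,\log K)$. For each $y$, define
$$z_{-1}=0,\qquad z_j=(2g(y,j)-1)(2^j+z_{j-1})\quad(0\le j<b).$$
By induction, $1\le|z_j|\le2^{j+1}-1$ and $z_j$ signals $g(y,j)$ with margin $1$.

Both $|z_{b-1}|$ and $2i$ are at most $2^b\le K$. Applying (2) to constants therefore gives the four values $\pm z_{b-1}$ and $\pm2i$ exactly, at cost $O(T/b+b)$. The remaining $z_j$ are recovered successively by
$$z_{j-1}=\max(z_j,-z_j)-2^j,\qquad -z_{j-1}=\min(z_j,-z_j)+2^j.$$
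During this recursion, carry $\pm2i$ and keep the running maximum of
$$\min(z_j,\ 2i-2j+1,\ -2i+2j+1).$$
This term signals $[i=j]\wedge g(y,j)$ with margin $1$, so the final maximum signals $g(y,i)$.

Each of the $b$ stages has bounded size. The total is $O(T/\log K+\sqrt T)$, which suffices because $\log(2KT)\le3\log K$. ∎

### 3.2 Localization: from coarse grids to fine grids

Set
$$R=\frac{2\mu+2}{1-\theta},\qquad B=\mu^2R+1,$$
and fix a power of two $r\ge6\mu B$. Let $h_k=r^{-k}$ and $G_k=h_k\{0,\dots,r^k-1\}^d$. A point $q\in G_k$ has the *cell* $q+[0,h_k]^d$. Its *address* consists of the $dk\log r$ binary digits of its coordinates.

Each $q'\in G_{k+1}$ is uniquely of the form $q+h_{k+1}e$, with $q\in G_k$ and $e\in E=\{0,\dots,r-1\}^d$. We call $q$ its *parent* and $e$ its *color*. Level $0$ has the single color $0$.

Given $x\in X$, call $q\in G_k$ *active* if $p(x-q)\ge-Rh_k$. We record four facts, using (1).

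(a) If $x$ lies in the cell of $q$, then $p(x-q)\ge-\mu h_k$, so $q$ is active.

(b) If $q$ is active, then $\|x-q\|\le\mu Rh_k$ and $\|\lambda(x-q)\|\le Bh_k$.

(c) The parent $q$ of an active point of $G_{k+1}$ is active, since $p(x-q)\ge-Rh_k/r-\mu h_k\ge-Rh_k$.

(d) Distinct points of $G_k$ with the same color are at least $rh_k$ apart. By (b), at most one of them is active.

**Proposition 3.2.** *From $K\lambda(x)$, a circuit can compute vectors $v_{k,c}\in\mathbb R^n$, indexed by levels $k$ and colors $c$, such that for all $x\in X$:*

*(i) if $q\in G_k$ is active and has color $c$, then $v_{k,c}=K\lambda(x-q)$;*

*(ii) if no such point exists, then $\min v_{k,c}\le-KRh_k$.*

*Each level uses $O(1)$ gates, reads only the preceding level, and does not use the input $0$.*

*With the input $0$ and $O(m^2)$ further gates, one also obtains nodes for each $k\le m$ and $c$ which, in case (i), make the address of $q$ available with margin $KBh_k$.*

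*Proof.* By scaling, take $K=1$. Start with $v_{0,0}=\lambda(x)$. Suppose that level $k$ is constructed. Write $h=h_{k+1}$ and fix $e\in E$. With $c$ running over the colors of level $k$, put
$$w_c=v_{k,c}-h\lambda(e),\qquad \sigma_c=\min w_c+2Bh,$$
$$(v_{k+1,e})_j=\max_c\min\big((w_c)_j,\sigma_c\big).$$
Call $c$ *selected* if $\sigma_c>-Bh$.

We first show that at most one color is selected. If $c$ has no active point, then $\min w_c\le-Rrh+\mu rh\le-3Bh$, so $c$ is not selected. A selected color therefore has an active point $q$, and $w_c=\lambda(x-q')$ with $q'=q+he$. Since $p(x-q')>-3Bh$, we have $\|x-q'\|<3\mu Bh$. Two selected colors would give distinct points of color $e$ at distance less than $6\mu Bh\le rh$, contrary to (d).

Suppose that $q'\in G_{k+1}$ is active and has color $e$. Let $c_0$ be the color of its parent. By (c), $w_{c_0}=\lambda(x-q')$. By (b), $\|w_{c_0}\|\le Bh$, and hence $\sigma_{c_0}\ge Bh$. Thus each $\sigma_c$ signals $[c=c_0]$ with margin $Bh$, and (2) proves (i).

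In the same situation, let $u_c$ be the level-$k$ node of color $c$ for a given address digit or its complement. By (2), $\max_c\min(u_c,\sigma_c)$ signals the corresponding bit for $q'$ with margin $Bh$. The new digits of $q'$ are those of the fixed vector $e$, and are supplied by constants. The addresses at this level cost $O(k+1)$ gates.

Finally, suppose that no point of color $e$ is active. Unselected colors contribute at most $-Bh\le-Rh$ to every coordinate of $v_{k+1,e}$. If a color $c$ is selected, then $w_c=\lambda(x-q')$ with $q'$ inactive, so some coordinate of $w_c$ is below $-Rh$. This proves (ii). ∎

Together with (a), the proposition gives a substitute for the input $0$:
$$\zeta_k:=\max_c\min v_{k,c}\in[-K\mu h_k,\,0]. \tag{3}$$

### 3.3 Assembly: from fine grids to coarse grids

**Definition 3.3.** A *sampler* of $f$ at level $k$ is a Boolean circuit that outputs, for each $q\in G_k$, an integer $F_k(q)/h_k$ in signed binary notation, where
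$$|F_k(q)-f(q)|\le h_k.$$
Its inputs are the address of $q$ and the values of some *tables*. A table of *length* $2^t$ is an arbitrary Boolean function of $t$ specified address digits. The size of the sampler counts its inputs, gates and outputs, but not the cost of evaluating the tables.

The sampled values at a point and at its parent differ by a bounded number of grid units. The network can add such a difference by forming all possible shifts and selecting one of them. This replaces the missing addition of computed values.

**Proposition 3.4.** *Let $f$ be $\theta$-admissible, let $0<\varepsilon\le1/2$, and let $m$ be the least integer with $Bh_m\le\varepsilon/2$. Suppose that $f$ has samplers at levels $0,\dots,m$, each of size at most $S$, where $S\ge m$. Let $T_1,\dots,T_J$ be the lengths of all their tables. Then*
$$W_{K\lambda}(f,\varepsilon)=O\Big(\log(K/\varepsilon)+S^6+\sum_{i=1}^J\chi(T_i)\Big).$$

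*Proof.* By (b), every active $q\in G_k$ satisfies
$$|f(x)-F_k(q)|\le Bh_k. \tag{4}$$
For $k=m,\dots,0$ we construct nodes $\psi_{k,c}$ such that, whenever $q\in G_k$ is active and has color $c$,
$$\psi_{k,c}\le f(x)-F_k(q)+\varepsilon/2, \tag{5}$$
$$\psi_{k,c}\ge f(x)-F_k(q)-\varepsilon/2\quad\text{if }x\text{ lies in the cell of }q. \tag{6}$$
Nothing is required when color $c$ has no active point. By (4), we may take $\psi_{m,c}=0$.

*The recursion.* Fix $k<m$ and $c$, and write $h=h_{k+1}$. We describe the values of the nodes when color $c$ has an active point $q$. The wiring does not depend on $q$.

For $e\in E$, put $q_e=q+he$. The integer
$$j_e=\big(F_{k+1}(q_e)-F_k(q)\big)/h$$
satisfies $|j_e|\le(\mu+2)r$. Proposition 3.2 makes the address of $q$ available with margin $KBh_k$, and adjoining constant digits gives the address of $q_e$. Evaluate the tables of both samplers by Proposition 3.1 with $\tau=Bh_k$. With $O(S)$ further gates, we obtain nodes $u_{e,j}$, for $|j|\le(\mu+2)r$, that signal $[j=j_e]$ with margin $Bh_k$.

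Since $Kp(x-q_e)=\min(v_{k,c}-Kh\lambda(e))$, a bounded number of gates computes
$$y_e=\min\Big(\psi_{k+1,e},\ Kp(x-q_e)+K(2\mu+1)h\Big),$$
$$\psi_{k,c}=\max_{e}\max_j\min(y_e+jh,\ u_{e,j}).$$

*Proof of (5).* We claim that $y_e\le f(x)-F_{k+1}(q_e)+\varepsilon/2$ for every $e$. If $q_e$ is active, this follows by induction. Otherwise $\pi:=p(x-q_e)<-Rh$, so $\pi+(2\mu+1)h<0$. Using in turn $K\ge1$, the definition of $R$, and admissibility, we get
$$y_e\le\pi+(2\mu+1)h\le\theta\pi-h\le f(x)-f(q_e)-h\le f(x)-F_{k+1}(q_e).$$
This proves the claim. Now (2) gives
$$\psi_{k,c}\le\max\big(f(x)-F_k(q)+\varepsilon/2,\ -Bh_k\big),$$
and (5) follows from (4).

*Proof of (6).* Choose $e$ such that $x$ lies in the cell of $q_e$. By (a), $q_e$ is active, and the second argument in the definition of $y_e$ is at least
$$(\mu+1)h\ge f(x)-F_{k+1}(q_e).$$
By induction, $y_e\ge f(x)-F_{k+1}(q_e)-\varepsilon/2$. Hence (2) gives
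$$\psi_{k,c}\ge\min\big(f(x)-F_k(q)-\varepsilon/2,\ Bh_k\big),$$
and (6) follows from (4).

The cell at level $0$ is $X$. Thus $\psi_{0,0}+F_0(0)$ approximates $f$ within $\varepsilon/2$. Replace the input $0$ by $\zeta_{m'}$, where $m'=O(\log(K/\varepsilon))$ is chosen so that $K\mu h_{m'}\le\varepsilon/2$. By (3) and nonexpansiveness, the final error is at most $\varepsilon$.

*Arrangement in layers.* We use three consecutive phases.

1. Compute $\zeta_{m'}$. Each level has bounded size and reads only the preceding one, so this costs $O(m')$.
2. Evaluate the tables. Each table is evaluated $O(1)$ times, giving $O(mS)$ evaluations in all. Their arguments depend only on addresses. Precede each table block by its own copy of the circuit of Proposition 3.2, arranged as a block of size $O(m^4)$. Run these computations in parallel, starting them so that they end in the same layer. This costs $O(m^5S+\sum_i\chi(T_i))$.
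3. Compute the addresses once more, run the samplers, and perform the recursion above. This circuit has $O(m^2+mS)$ nodes, so it costs $O(S^4)$.

Finally, copy $K\lambda(x)$, and $\zeta_{m'}$ once it is computed, to the layers where they are needed. This adds at most $n+1$ entries per layer, and so multiplies the size by at most $n+2$. ∎

## 4 Universal Approximation at Optimal Rates

### 4.1 Type II networks with a prescribed linear layer

**Theorem 4.1.** *There is $\varepsilon_0>0$ such that, uniformly for $0<\varepsilon\le\varepsilon_0$ and $K\ge1$,*
$$\sup_{f\in\mathcal F}W_{K\lambda}(f,\varepsilon)=\Theta\left(\frac{\varepsilon^{-d/s}}{\log(K/\varepsilon)}+\log(K/\varepsilon)\right).$$

*Proof.* Write $N=\varepsilon^{-d/s}$.

*Upper bound.* We construct samplers for $f\in\mathcal F$. For $i\ge0$, $z\in2^{-i}\{0,\dots,2^i-1\}^d$ and a multi-index $\gamma$ with $|\gamma|\le\nu$, put
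$$\delta_{i,\gamma}=2^{-\lceil i(s-|\gamma|)\rceil},\qquad \kappa_{i,\gamma}(z)=\lfloor\partial^\gamma f(z)/\delta_{i,\gamma}\rfloor,$$
$$Q_{i,z}(x)=\sum_{|\gamma|\le\nu}\kappa_{i,\gamma}(z)\,\delta_{i,\gamma}\frac{(x-z)^\gamma}{\gamma!}.$$
Taylor's theorem gives
$$|\partial^\gamma(f-Q_{i,z})(x)|=O(\delta_{i,\gamma})\qquad\text{for }x\in z+[0,2^{-i}]^d. \tag{7}$$

For $q\in G_k$, let $z_i=2^{-i}\lfloor2^iq\rfloor$. For $i\geq1$, the integer
$$\Delta_{i,\gamma}=\kappa_{i,\gamma}(z_i)-\big\lfloor\partial^\gamma Q_{i-1,z_{i-1}}(z_i)/\delta_{i,\gamma}\big\rfloor$$
depends only on $z_i$, and it is $O(1)$ by (7). Its sign and binary digits are therefore given by $O(1)$ tables of length at most $2^{di}$.

Let $I=\lceil(k\log r)/s\rceil+I_0$. By (7), for a sufficiently large constant integer $I_0$ we have $|f(q)-Q_{I,z_I}(q)|\le h_k/2$. The sampler starts from the fixed coefficients of $Q_{0,0}$ and uses the $\Delta_{i,\gamma}$ to recover $Q_{1,z_1},\dots,Q_{I,z_I}$. It outputs an integer nearest to $Q_{I,z_I}(q)/h_k$. This takes $O(k+1)$ exact arithmetic and rounding operations on rationals with $O(k+1)$ digits. Its size is thus $(k+2)^{O(1)}$.

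For fixed $\rho>1$ and any $L\ge1$, the inequality $(I+L)/(i+L)\le1+I-i$ implies
$$\sum_{i=0}^I\frac{\rho^i}{i+L}=O\Big(\frac{\rho^I}{I+L}\Big). \tag{8}$$
Take $L=\log(2K)$. By (8), the sum of $\chi(T)$ over the tables of level $k$ is
$$O\Big(\frac{r^{kd/s}}{k+L}+r^{kd/(2s)}\Big).$$
In Proposition 3.4 we have $r^m=\Theta(1/\varepsilon)$ and $m+L=\Theta(\log(K/\varepsilon))$. Summing over $k\le m$, again by (8), gives
$$W_{K\lambda}(f,\varepsilon)=O\Big(\log(K/\varepsilon)+m^{O(1)}+\frac N{\log(K/\varepsilon)}+\sqrt N\Big).$$
The upper bound follows, because $m^{O(1)}=O(\sqrt N)$ and $2\sqrt N\le N/\log(K/\varepsilon)+\log(K/\varepsilon)$.

*Lower bound, second term.* Let $W$ be the supremum in the theorem. The output of a circuit with $W$ gates agrees at each point with one of at most $2^W$ fixed functions $K\langle a_j,x\rangle+b$.

Choose $y\in X$ with $\eta=\min_j|\langle a_j,y\rangle|>0$. On the segment $\{ty:0\le t\le1\}$, each of these functions lies in $[-\varepsilon,\varepsilon]$ only for $t$ in an interval of length at most $2\varepsilon/(K\eta)$. Since $0\in\mathcal F$, we get $2^W\ge K\eta/(2\varepsilon)$. Hence $W=\Omega(\log(K/\varepsilon))$.

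*Lower bound, first term.* Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ at the center. Let $M=\lfloor c_0\varepsilon^{-1/s}\rfloor$, and consider
$$f_\xi(x)=4\varepsilon\sum_{z\in\{0,\dots,M-1\}^d}\xi_z\,\varphi(Mx-z),\qquad \xi_z\in\{-1,1\}. \tag{9}$$
Their $C^s$ norms and Lipschitz constants are $O(c_0^s)$. By (1), every $(\theta/\mu)$-Lipschitz function is $\theta$-admissible. So all $f_\xi$ belong to $\mathcal F$ if the constant $c_0>0$ is small enough. They vanish at $0$ and are at mutual distance $8\varepsilon$.

Take a circuit with $W$ gates that approximates $f_\xi$ within $\varepsilon$. We modify it in three steps.

1. Replace each node $u$ by $u-u(0)$, adjusting the constants. This changes the output by at most $\varepsilon$. Every node now has absolute value at most $K\mu$ on $X$.
2. In a gate $\min(u+a,v+b)$ we now have $\min(a,b)=0$. If the other constant exceeds $2K\mu$, reduce it to $2K\mu$. This does not change the gate on $X$. Treat maximum gates symmetrically.
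3. Round all constants toward zero to multiples of $\varepsilon/W$. This changes the output by at most $\varepsilon$.

The resulting circuit is within $3\varepsilon$ of $f_\xi$, so different $\xi$ give different circuits. Counting the choices for each gate yields
$$2^{M^d}\le\Big(2(W+n)^2(4K\mu W/\varepsilon+1)^2\Big)^W.$$
Thus $N=O(W\log(KW/\varepsilon))$. Either $W\ge N$ or $\log W=O(\log(1/\varepsilon))$. In both cases $W=\Omega(N/\log(K/\varepsilon))$. ∎

**Remark 1.** The theorem applies to every target of [1, Theorem 4.2]. An $L$-Lipschitz function on a bounded set extends to a cube with the same constant, and we may use the linear layer $L'\lambda_0$ for any $L'>L$. The construction in [1] also allows $L'=L$. We make no claim about optimal size at this endpoint, since our constants diverge as $\theta\to1$. They also grow rapidly with $d$.

### 4.2 Reaching the best possible rate with $d$ multiplications

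Balancing the two terms in Theorem 4.1 gives a rate that cannot be improved by adding linear layers.

**Theorem 4.2.** *Let $\varepsilon$ be sufficiently small, and put $K=2^{\lceil\varepsilon^{-d/(2s)}\rceil}$.*

*(i) Every $f\in\mathcal F$ satisfies $W_{K\lambda}(f,\varepsilon)=O(\varepsilon^{-d/(2s)})$.*

*(ii) If every $f\in\mathcal F$ is within $\varepsilon$ of an MMP-NN of size at most $W$, then $W=\Omega(\varepsilon^{-d/(2s)})$. Here the architecture and all layers may depend on $f$.*

*Proof.* Part (i) is a case of Theorem 4.1.

For (ii), we use a theorem of Goldberg and Jerrum [18]: a family of Boolean-valued functions with $w$ real parameters, evaluated by one algorithm using at most $t$ arithmetic operations and comparisons, has VC dimension $O(wt)$.

We may assume $W\ge2$. An MMP-NN of size at most $W$ is a straight-line program with $O(W)$ parameters and $O(W)$ operations $+,\times,\min,\max$. Apart from the parameter values, there are $2^{O(W\log W)}$ such programs. For each program, the signs of the output form a class of VC dimension at most $V=O(W^2)$.

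Approximating all the functions (9) produces all $2^{M^d}$ sign patterns at the centers of the bumps. If $V\le M^d/4$, Sauer's lemma allows each program at most $\sum_{i\le V}\binom{M^d}{i}\le2^{0.82M^d}$ patterns, so $M^d=O(W\log W)$. Otherwise $M^d<4V$. In either case $M^d=O(W^2)$. ∎

**Remark 2.** For $\lambda=\lambda_0$, the network in (i) performs $d$ multiplications. Each can be replaced by $\log K$ doublings without changing the order of the operation count. Like ReLU constructions with this rate, it relies on high-precision arithmetic. Theorem 4.1 shows that $\log K$ must have the stated order for this rate to be attained.

We also obtain a quantitative form of [1, Corollary 4.3]. Write $\omega_f(\delta)=\sup\{|f(x)-f(y)|:x,y\in X,\ \|x-y\|\le\delta\}$.

**Corollary 4.3.** *For every nonconstant continuous $f:X\to\mathbb R$ and $0<\delta\le\delta_0(d)$, there is a Type II network with $d$ multiplications, size $O_d(\delta^{-d/2})$ and error at most $3\omega_f(\delta)$.*

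*Proof.* Put $\omega=\omega_f(\delta)>0$ and
$$g(x)=\max_{y\in X}\big(f(y)-\omega\|x-y\|/\delta\big).$$
This function is $(\omega/\delta)$-Lipschitz. Since $|f(x)-f(y)|\le\omega(1+\|x-y\|/\delta)$, we have $0\le g-f\le\omega$.

Apply Theorem 4.2(i) to $\delta(g-g(0))/(2\omega)$, with $\lambda=\lambda_0$, $s=H=1$, $\theta=1/2$ and $\varepsilon=\delta$. Scale the network by $2\omega/\delta$ and add $g(0)$. The result is within $2\omega$ of $g$. ∎

### 4.3 Type II networks and Linear-Min-Max networks

For individual targets, Proposition 3.4 can give much smaller networks. In this subsection the linear layer is $\lambda$, and constants may also depend on $f$.

**Theorem 4.4.** *Let $f$ be $\theta$-admissible. Then $W_\lambda(f,\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $f$ has samplers without tables whose size is polynomial in the level $k$. This holds, in particular, if $f$ is real analytic in a neighborhood of $X$.*

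*Proof.* Sufficiency follows from Proposition 3.4.

For necessity, take a circuit with $W$ gates and error $\varepsilon=h_k/8$. Normalize it as in steps 1 and 2 of the lower bound in Theorem 4.1, and record its original value at $0$. Round the constants, the recorded value and the inputs $\lambda(q)$ to a common dyadic precision, so that each of these three roundings changes the output by at most $\varepsilon$. All numbers then have $O(1+k+\log W)$ digits. A Boolean circuit of size polynomial in $k$ and $W$ can therefore compute $f(q)$ within $4\varepsilon=h_k/2$. Rounding to a multiple of $h_k$ gives a sampler.

If $f$ is analytic, divide $X$ into finitely many dyadic cubes on each of which a Taylor series converges geometrically. Truncate these series at degree $O(k+1)$ and round their coefficients to $O(k+1)$ digits. Each polynomial has $O((k+1)^d)$ terms, so evaluating it gives a sampler of polynomial size. ∎

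In contrast, no smoothness assumption improves the exponent of [1] for LMM networks with a fixed linear layer.

**Proposition 4.5.** *Let $g\in\theta P$ lie in no proper affine subspace spanned by rows of $\lambda$, and let $f(x)=\langle g,x\rangle$. An LMM network with linear layer $\lambda$ that approximates $f$ within $\varepsilon$ has $\Omega(\varepsilon^{-d})$ min-plus nodes.*

*Proof.* Put $b_j=a_j-g$. For each nonempty index set $J$ with $0\notin\operatorname{conv}\{b_j:j\in J\}$, choose by separation a vector $y_J$ with $\langle b_j,y_J\rangle\ge3$ for all $j\in J$. Let $A=2+\max|\langle b_j,y_J\rangle|$, where the maximum is over all such $J$ and all $j\le n$.

For the network $\Phi$, write $\Phi-f=\max_i\phi_i$, with one term for each min-plus node used by the output. Every $\phi_i$ is concave and at most $\varepsilon$ on $X$. The convex sets
$$Z_i=\{x\in[1/4,3/4]^d:\phi_i(x)\ge-\varepsilon\}$$
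cover $[1/4,3/4]^d$. By comparison of volumes, it suffices to show that each has diameter $O(\varepsilon)$.

Fix $i$ and write $\phi_i=\min_{j\in J_i}\ell_j$, where $\ell_j$ is affine with gradient $b_j$. Let $x,x'\in Z_i$ have midpoint $z$, and put
$$J=\{j\in J_i:\ell_j(z)\le A\varepsilon\}.$$
This set is nonempty. If $0\notin\operatorname{conv}\{b_j:j\in J\}$, then every $\ell_j$ with $j\in J_i$ is at least $2\varepsilon$ at $z+\varepsilon y_J$. For small $\varepsilon$ this point lies in $X$, which contradicts $\phi_i\le\varepsilon$.

Thus $g\in\operatorname{conv}\{a_j:j\in J\}$. By the choice of $g$, the vectors $b_j$ with $j\in J$ span $\mathbb R^d$. For these $j$, both $\ell_j(x)$ and $\ell_j(x')$ are at least $-\varepsilon$, and their mean is at most $A\varepsilon$. Hence
$$|\langle b_j,x-x'\rangle|\le(2A+2)\varepsilon\qquad(j\in J).$$
There are only finitely many possible sets $J$, so $\|x-x'\|=O(\varepsilon)$. ∎
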